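\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Fusion of Distance Measurements from Several Agents with Unknown Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that measures its distance to a neighbor cannot always reduce its covariance bound when the correlation between their errors is unknown. Cros et al.\ determined when it can for one neighbor, Split Covariance Intersection, and the trace or the determinant. For linearized distances, this paper gives a necessary and sufficient condition that covers any number of neighbors, all unbiased linear filters, and all increasing differentiable costs that are convex in the information matrix. The optimal linear filter is obtained from a finite convex program. The condition has a closed form for two neighbors and reduces to a test on a polygon in the plane. It shows that neighbors that are useless separately can be useful together. The precision required for this is found exactly for the determinant in every dimension and, in the worst case over the agent's covariance, for the trace in the plane. Finally, the linearization is removed. With exact distances and only positive definite covariance bounds, no filter, linear or not, improves the bound. With bounded fourth moments, the condition for linear filters holds up to a correction inversely proportional to the distances, and for one neighbor it is necessary for all filters.
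\end{abstract}

\section{Introduction}

In cooperative localization, agents refine their position estimates by measuring the distances between them. These exchanges correlate their errors, and a large network cannot keep track of the correlations. Each agent then needs a \emph{consistent} filter, whose covariance bound is valid whatever the correlations are. This guarantee has a price: a measurement, even a perfect one, may be unable to reduce the bound. An agent should therefore know which measurements are worth taking.

The standard consistent filters are Covariance Intersection (CI) \cite{ci} and Split Covariance Intersection (SCI) \cite{sci}. Cros, Amblard, Prieur and Da Rocha \cite{source} analyzed SCI for one linearized distance between an agent $A$ and a helper $B$ in $\R^n$. Let $\sigma_A^2$ and $\sigma_B^2$ be their variance bounds along the line of sight. Their main results state that SCI improves the bound of $A$ exactly when
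\begin{equation}\label{eq:source}
\sigma_B^2<r_A\sigma_A^2\quad\text{(trace)},\qquad
\sigma_B^2<\sigma_A^2/n\quad\text{(determinant)},
\end{equation}
where $r_A\in(0,1]$ is explicit. They left three questions open: linear filters other than SCI, several simultaneous helpers, and the nonlinear observation.

The first question concerns the fusion of two estimators, which is now well understood. CI is optimal for two estimators of a full state \cite{reinhardt} and for two estimators of partial states \cite{trumpf}. SCI is optimal for two estimators with independent error components \cite{sciopt,esci}. We claim no novelty for linear filters with one linearized distance. With three or more estimators, CI is suboptimal. Reinhardt et al.\ \cite{reinhardt} gave a counterexample, and Ajgl and Straka \cite{ajgl} explained the phenomenon through Minkowski sums of ellipsoids and enlarged the family of bounds. The general problem can be treated numerically by robust optimization \cite{clue}, while practical algorithms often process the measurements one at a time \cite{zhu}. We know of no earlier characterization of the groups of helpers that allow an improvement.

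This paper gives such a characterization. Our main result, Theorem~\ref{th:main}, extends \eqref{eq:source} to any number $m$ of linearized distances, to all unbiased linear filters, and to a class of costs containing the trace and the determinant. The answer is not obtained by applying \eqref{eq:source} to each helper. For the determinant in the plane, for instance, one helper needs a variance ratio below $1/2$. Two well-placed helpers need only a ratio below $4/7$, and a large well-placed group only a ratio below $\pi^2/16$. Both values are sharp, and SCI gains nothing from such groups when the ratio is $1/2$ or more. We also address the third question. For exact distances, covariance bounds alone never allow an improvement, whereas a bound on the fourth moments restores our condition up to an explicit correction.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:filter} computes the optimal linear filter. Section~\ref{sec:useful} proves the main result and its explicit forms. Section~\ref{sec:exact} treats exact distances. Section~\ref{sec:discussion} discusses an example, and Section~\ref{sec:conclusion} lists what remains open.

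\bigbreak
\textbf{Notation.}
Vectors are written in lowercase and matrices in uppercase. The Euclidean and spectral norms are denoted $\norm{\cdot}$, and the $\ell_1$ norm $\norm{\cdot}_1$. The Loewner order is denoted $\preceq$, and $M^{1/2}$ is the positive semi-definite square root of $M$. A \emph{random sign} is uniform on $\{-1,1\}$. We write $\mathcal S=\{\varepsilon\in\{-1,1\}^m : \varepsilon_1=1\}$.

\section{Problem statement}\label{sec:problem}

An agent $A$ and $m$ helpers have positions $x_A,x_1,\dots,x_m\in\R^n$ and estimates $\hat x_A,\hat x_1,\dots,\hat x_m$. The errors are $\tilde x_j=x_j-\hat x_j$. Their joint law is called \emph{admissible} if
\begin{equation}\label{eq:admissible}
\E[\tilde x_j]=0,\qquad \E[\tilde x_j\tilde x_j\T]\preceq P_j,\qquad j\in\{A,1,\dots,m\},
\end{equation}
where the matrices $P_j\succ0$ are given. Nothing is assumed about the cross-covariances.

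Agent $A$ measures $z_i=\norm{x_A-x_i}+\tilde z_i$ for $i=1,\dots,m$. The noise vector $\tilde z$ is centered, is independent of the errors, and has covariance $R\succeq0$. Let $d_i=\norm{\hat x_A-\hat x_i}>0$ and $u_i=(\hat x_A-\hat x_i)/d_i$. Until Section~\ref{sec:exact}, we follow \cite{source}: the directions $u_i$ are regarded as fixed, and the measurements are linearized as
\[
z_i=u_i\T(x_A-x_i)+\tilde z_i .
\]
Set $U=[u_1\ \cdots\ u_m]$, $\sigma_i^2=u_i\T P_iu_i$ and $\sigma_{A,i}^2=u_i\T P_Au_i$.

A linear combination of the estimates and the measurements is unbiased for all positions exactly when it has the form $\hat x_F=\hat x_A+W(z-d)$, with a gain $W=[w_1\ \cdots\ w_m]\in\R^{n\times m}$. Its error is
\begin{equation}\label{eq:error}
\tilde x_F=x_A-\hat x_F=(I-WU\T)\tilde x_A+\sum_i w_iu_i\T\tilde x_i-W\tilde z .
\end{equation}

\begin{definition}
A \emph{linear filter} is a pair $(W,P_F)$ with $P_F\succ0$. It is \emph{consistent} if $\E[\tilde x_F\tilde x_F\T]\preceq P_F$ for every admissible law.
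\end{definition}

Bounds are compared with a cost $J$ defined on positive definite matrices. Throughout the paper, we assume that:
\begin{itemize}
\item $J$ is nondecreasing for the Loewner order;
\item $Y\mapsto J(Y^{-1})$ is convex;
\item $J$ is differentiable at $P_A$, with a gradient $\Gamma\neq0$.
\end{itemize}
Monotonicity gives $\Gamma\succeq0$. By convexity, $\Gamma\ne0$ is automatic if $J$ is increasing in the sense that $P\prec Q$ implies $J(P)<J(Q)$. The trace and the determinant satisfy these assumptions.

\begin{problem}\label{pb}
Minimize $J(P_F)$ over all consistent linear filters.
\end{problem}

\begin{definition}
A consistent filter is \emph{pertinent} \cite{source} if $J(P_F)<J(P_A)$. A group of helpers is \emph{useful} if it admits a pertinent linear filter in the linearized model, and \emph{useless} otherwise.
\end{definition}

Every subgroup of a useless group is useless, since a filter may ignore some helpers.

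\section{Optimal filter for several distance measurements}\label{sec:filter}

We start from the worst-case error in a given direction. The next lemma expresses, for our model, the relation with Minkowski sums used in \cite{ajgl}.

\begin{lemma}\label{lem:consistent}
A linear filter is consistent if and only if, for all $y\in\R^n$,
\begin{equation}\label{eq:cons}
y\T P_Fy\ge\Big(\norm{P_A^{1/2}(I-UW\T)y}+\sum_i\sigma_i|w_i\T y|\Big)^2+y\T WRW\T y .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:error}, the independence of $\tilde z$ and the triangle inequality in $L^2$, the right-hand side is an upper bound on $\E[(y\T\tilde x_F)^2]$. To attain it, let $e$ be a unit vector in the direction of $P_A^{1/2}(I-UW\T)y$ (any unit vector if this is zero). Let $\xi$ be a random sign, and take the admissible law
\begin{equation}\label{eq:worst}
\tilde x_A=\xi P_A^{1/2}e,\qquad \tilde x_i=\xi\,\mathrm{sign}(w_i\T y)\,P_iu_i/\sigma_i .
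\end{equation}
All the terms are then nonnegative multiples of $\xi$, so the triangle inequality is an equality.
\end{proof}

With $\Sigma=\diag(\sigma_1,\dots,\sigma_m)$, introduce the normalized data and variables
\begin{gather*}
h_i=P_A^{1/2}u_i/\sigma_i,\qquad H=[h_1\ \cdots\ h_m],\qquad N=\Sigma^{-1}R\Sigma^{-1},\\
K=P_A^{-1/2}W\Sigma,\qquad C=P_A^{-1/2}P_FP_A^{-1/2},\qquad Y=C^{-1},\qquad Z=YK .
\end{gather*}
Note that $\norm{h_i}=\sigma_{A,i}/\sigma_i$, and that $h_i$ can be given any direction by choosing $u_i$. Replacing $y$ by $P_A^{-1/2}y$ turns \eqref{eq:cons} into
\begin{equation}\label{eq:consC}
y\T Cy\ge\big(\norm{y-HK\T y}+\norm{K\T y}_1\big)^2+y\T KNK\T y .
\end{equation}
Replacing next $y$ by $Yy$ gives the information form
\begin{equation}\label{eq:consY}
y\T Yy\ge\big(\norm{Yy-HZ\T y}+\norm{Z\T y}_1\big)^2+y\T ZNZ\T y .
\end{equation}

We use Yuan's lemma \cite{yuan}: if two real quadratic forms satisfy $\max(Q_1,Q_2)\ge0$ everywhere, then some convex combination of them is positive semi-definite.

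\begin{theorem}\label{th:filter}
A linear filter is consistent if and only if, for each $\varepsilon\in\mathcal S$, there is $\omega_\varepsilon\in[0,1]$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
Y & Y-ZH\T & Z\varepsilon & ZN^{1/2}\\
Y-HZ\T & (1-\omega_\varepsilon)I & 0 & 0\\
\varepsilon\T Z\T & 0 & \omega_\varepsilon & 0\\
N^{1/2}Z\T & 0 & 0 & I
\end{bmatrix}\succeq0 .
\end{equation}
Problem~\ref{pb} is therefore the convex program of minimizing $J(P_A^{1/2}Y^{-1}P_A^{1/2})$ over $Y\succ0$, $Z$ and $(\omega_\varepsilon)$, subject to these $2^{m-1}$ linear matrix inequalities. For the trace and the determinant, the minimum is attained.
\end{theorem}
\begin{proof}
Since $\norm{Z\T y}_1=\max_{\varepsilon\in\mathcal S}|y\T Z\varepsilon|$, consistency means that for every $\varepsilon$ and $y$,
\begin{equation}\label{eq:onesign}
y\T(Y-ZNZ\T)y-\big(\norm{Yy-HZ\T y}+|y\T Z\varepsilon|\big)^2\ge0 .
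\end{equation}
Fix $\varepsilon$. For $(y,v,s)\in\R^n\times\R^n\times\R$, let
\[
Q(y,v,s)=y\T(Y-ZNZ\T)y+2y\T(Y-ZH\T)v+2s\,y\T Z\varepsilon .
\]
The left-hand side of \eqref{eq:onesign} is the minimum over $(v,s)$ of $Q+\max(\norm v^2,s^2)$, as one sees by first fixing $\max(\norm v,|s|)$. By Yuan's lemma and its trivial converse, \eqref{eq:onesign} holds for all $y$ if and only if $Q+(1-\omega)\norm v^2+\omega s^2$ is positive semi-definite for some $\omega\in[0,1]$. By a Schur complement on the last block, this is \eqref{eq:lmi}.

For the last claim, allow $Y\succeq0$, so that the feasible set is closed. Let $M=\max(1,\max_i\norm{h_i})$. Then \eqref{eq:consY} gives $\norm{Yy}^2\le M^2y\T Yy$, so $Y\preceq M^2I$ and $\norm{Z\T y}_1\le M\norm y$. The feasible set is thus compact, and it contains a point with $(Y,Z)=(I,0)$. On this set, both costs tend to infinity when $Y$ approaches a singular matrix.
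\end{proof}

For $m=1$ and $R=0$, \eqref{eq:lmi} is the information form of an inequality in \cite[Theorem~5]{trumpf}. For several helpers, SCI uses one weight per helper, whereas the optimal filter uses one weight per sign pattern.

\section{Usefulness of a group of helpers}\label{sec:useful}

\subsection{General cost function}

The cost will enter the condition only through the matrix
\[
G=\frac{P_A^{1/2}\Gamma P_A^{1/2}}{\tr(\Gamma P_A)},\qquad G\succeq0,\quad \tr G=1 .
\]
For the trace, $G=P_A/\tr P_A$, and for the determinant, $G=I/n$. We write $g_{ij}=h_i\T Gh_j$. Two lemmas prepare the main result.

\begin{lemma}\label{lem:cost}
If $\tr(GY)\le1$, then $J(P_F)\ge J(P_A)$. If $\Delta$ is symmetric and $\tr(G\Delta)<0$, then $C=I+\tau\Delta$ gives $J(P_F)<J(P_A)$ for all small $\tau>0$.
\end{lemma}
\begin{proof}
As a function of $C$, the cost has gradient $\tr(\Gamma P_A)G$ at $I$. As a function of $Y$, it is convex and has gradient $-\tr(\Gamma P_A)G$ at $I$.
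\end{proof}

The second lemma is a probabilistic variant of the rank-one decomposition of Sturm and Zhang \cite{sturm}.

\begin{lemma}\label{lem:sphere}
Let $a$ be a random vector with $\norm a\le1$ and $\E[aa\T]\preceq G$. There is a random vector $b$ with $\norm b=1$, $\E[b\mid a]=a$ and $\E[bb\T]=G$.
\end{lemma}
\begin{proof}
Let $D=G-\E[aa\T]\succeq0$, so that $\tr D=\E[1-\norm a^2]$. If $D=0$, take $b=a$. Otherwise, draw a unit eigenvector $e$ of $D$, independently of $a$, so that $\E[ee\T]=D/\tr D$. Given $(a,e)$, the equation $\norm{a+se}^2=1$ has roots $s_-\le0\le s_+$, with product $\norm a^2-1$. Draw $s\in\{s_-,s_+\}$ with conditional mean zero. Since $(s-s_-)(s-s_+)=0$, its conditional second moment is $1-\norm a^2$. The unit vector $b=a+se$ satisfies $\E[b\mid a]=a$ and $\E[bb\T]=\E[aa\T]+D=G$.
\end{proof}

\begin{theorem}\label{th:main}
The following statements are equivalent.
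\begin{enumerate}
\item[(i)] The group is useless: no linear filter is pertinent.
\item[(ii)] There is a random vector $a\in\R^n$ with $\norm a\le1$ and $\E[aa\T]\preceq G$ such that
\begin{equation}\label{eq:zonoid}
\max_i|w\T Gh_i|\le\E|w\T a|\qquad\text{for all }w\in\R^n .
\end{equation}
\item[(iii)] There are $p_\varepsilon\in\R$ and $q_\varepsilon\in\R^n$, for $\varepsilon\in\mathcal S$, such that
\begin{equation}\label{eq:finite}
\norm{q_\varepsilon}\le p_\varepsilon,\quad
\sum_\varepsilon p_\varepsilon=1,\quad
\sum_\varepsilon q_\varepsilon\varepsilon\T=GH,\quad
\sum_{\varepsilon:\,p_\varepsilon>0}\frac{q_\varepsilon q_\varepsilon\T}{p_\varepsilon}\preceq G .
\end{equation}
\end{enumerate}
When they hold, $a$ can be chosen to take finitely many values.
\end{theorem}

Geometrically, \eqref{eq:zonoid} says that all the points $Gh_i$ lie in one zonoid \cite{bolker}, the convex body with support function $w\mapsto\E|w\T a|$.

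\begin{proof}
(iii)$\Rightarrow$(ii). Let $a=q_\varepsilon/p_\varepsilon$ with probability $p_\varepsilon$. Then $\norm a\le1$ and $\E[aa\T]\preceq G$. Since $Gh_i=\sum_\varepsilon\varepsilon_iq_\varepsilon$, we have $|w\T Gh_i|\le\sum_\varepsilon|w\T q_\varepsilon|=\E|w\T a|$.

(ii)$\Rightarrow$(i). Let $b$ be given by Lemma~\ref{lem:sphere}. By Jensen's inequality, \eqref{eq:zonoid} also holds with $b$ in place of $a$. Consider a consistent linear filter and apply \eqref{eq:consY} at $y=b$. Drop the noise term, and use $s^2\ge2s-1$ and $\norm v\ge b\T v$. This gives
\[
b\T Yb\ge2\big(b\T Yb-b\T HZ\T b+\norm{Z\T b}_1\big)-1 .
\]
Let $\zeta_i$ be the columns of $Z$. Rearranging and taking expectations,
\[
\tr(GY)\le1+2\sum_i\big(\zeta_i\T Gh_i-\E|\zeta_i\T b|\big)\le1 .
\]
By Lemma~\ref{lem:cost}, the filter is not pertinent.

(i)$\Rightarrow$(iii). Consider the compact convex set
\[
\mathcal C=\conv\{(aa\T,a\varepsilon\T):\norm a=1,\ \varepsilon\in\mathcal S\}.
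\]
Suppose first that $(G,GH)\in\mathcal C$. There are then a random unit vector $a$ and a random $\chi\in\mathcal S$ with $\E[aa\T]=G$ and $\E[a\chi\T]=GH$. Set $p_\varepsilon=\Pr(\chi=\varepsilon)$ and $q_\varepsilon=\E[a\,1_{\chi=\varepsilon}]$. The first three conditions of \eqref{eq:finite} are clear. The last follows from the Cauchy--Schwarz inequality $(w\T q_\varepsilon)^2\le p_\varepsilon\E[(w\T a)^21_{\chi=\varepsilon}]$.

Suppose now that $(G,GH)\notin\mathcal C$. We construct a pertinent filter, contradicting (i). By strict separation, there are a symmetric matrix $D$, a matrix $K_0\in\R^{n\times m}$ and a number $t$ such that
\[
a\T K_0\varepsilon-a\T Da<t<\tr(K_0\T GH)-\tr(DG)
\]
for all unit $a$ and all $\varepsilon\in\mathcal S$. Since $\tr G=1$, replacing $D$ by $D+tI$ reduces to $t=0$. Maximizing over $\varepsilon$ and the sign of $a$ gives
\begin{equation}\label{eq:sep}
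\norm{K_0\T y}_1<y\T Dy\ \text{ for all unit }y,\qquad \tr(DG)<\tr(K_0\T GH).
\end{equation}
Take $K=\tau K_0$ and $C=I+\tau\Delta$, where $\Delta=2D-HK_0\T-K_0H\T$. For unit $y$, the left-hand side of \eqref{eq:consC} is $1+2\tau(y\T Dy-y\T HK_0\T y)$. The right-hand side is
\[
1+2\tau\big(\norm{K_0\T y}_1-y\T HK_0\T y\big)+O(\tau^2)
\]
as $\tau\to0^+$, uniformly in $y$. By \eqref{eq:sep} and compactness of the sphere, the filter is consistent for small $\tau>0$. Also $\tr(G\Delta)<0$ by \eqref{eq:sep}, so it is pertinent for small $\tau>0$ by Lemma~\ref{lem:cost}.
\end{proof}

For diagonal $R$, the SCI filter with nonnegative weights $\omega_0+\dots+\omega_m=1$ has the normalized information matrix \cite{sci,esci}
\[
Y_{\mathrm{SCI}}=\omega_0I+\sum_i\frac{\omega_i\,h_ih_i\T}{1+\omega_iN_{ii}} .
\]

\begin{corollary}\label{cor:one}
Helper $i$ is useful alone if and only if $g_{ii}>1$. If no helper is useful alone, then no SCI filter is pertinent.
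\end{corollary}
\begin{proof}
For one helper, \eqref{eq:finite} reads $\norm{Gh_i}\le1$ and $Gh_ih_i\T G\preceq G$. The second condition is equivalent to $g_{ii}\le1$, and its trace gives the first. If all $g_{ii}\le1$, then $\tr(GY_{\mathrm{SCI}})\le\omega_0+\sum_i\omega_ig_{ii}\le1$, and Lemma~\ref{lem:cost} applies.
\end{proof}

For the trace and the determinant, respectively,
\begin{equation}\label{eq:gii}
g_{ii}=\frac{r_i\sigma_{A,i}^2}{\sigma_i^2}
\quad\text{and}\quad
g_{ii}=\frac{\sigma_{A,i}^2}{n\sigma_i^2},
\qquad\text{where}\quad
r_i=\frac{\norm{P_Au_i}^2}{\sigma_{A,i}^2\tr P_A}.
\end{equation}
The case $m=1$ of Theorem~\ref{th:main} thus gives back the thresholds \eqref{eq:source}.

\subsection{Particular case of two helpers}

With two helpers, the unknowns of \eqref{eq:finite} can be eliminated. Let $\ell_\pm=\norm{G(h_1\pm h_2)}$.

\begin{theorem}\label{th:two}
Two helpers form a useless group if and only if $g_{11}\le1$, $g_{22}\le1$ and
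\begin{equation}\label{eq:two}
\ell_++\ell_-\le2,\qquad \ell_+\le1+g_{12}+\delta,\qquad \ell_-\le1-g_{12}+\delta,
\end{equation}
where $\delta=\sqrt{(1-g_{11})(1-g_{22})}$.
\end{theorem}
\begin{proof}
Index the patterns $(1,\pm1)$ by $\pm$. The equalities of \eqref{eq:finite} force $q_\pm=G(h_1\pm h_2)/2$ and $p_\pm=(1\pm\rho)/2$ for some $\rho$. The norm conditions become $\rho\in[\ell_+-1,\,1-\ell_-]$.

Let $H'=\frac12[h_1+h_2\ \ h_1-h_2]$. By two generalized Schur complements, the last condition of \eqref{eq:finite} is equivalent to
\[
\begin{bmatrix}G&GH'\\ (H')\T G&\diag(p_+,p_-)\end{bmatrix}\succeq0,
\quad\text{and then to}\quad (H')\T GH'\preceq\diag(p_+,p_-).
\]
After congruence by $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, this reads $H\T GH\preceq\left[\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right]$. It holds if and only if $g_{11}\le1$, $g_{22}\le1$ and $\rho\in[g_{12}-\delta,\,g_{12}+\delta]$. The two intervals for $\rho$ have a common point exactly when \eqref{eq:two} holds.
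\end{proof}

\subsection{Particular case of the plane}

Let $n=2$. Every convex polygon symmetric about the origin is a Minkowski sum of centered segments. In particular,
\[
\mathcal M=\conv\{\pm Gh_1,\dots,\pm Gh_m\}=\sum_{j=1}^k[-v_j,v_j],\qquad k\le m,
\]
where the nonzero vectors $\pm2v_j$ are the edges of $\mathcal M$. Its perimeter is $4\sum_j\norm{v_j}$, a segment being counted twice. The $2^{m-1}$ blocks of unknowns in \eqref{eq:finite} can now be replaced by at most $m$ scalars. The argument is analogous to Blackwell's comparison of dichotomies \cite{blackwell}.

\begin{theorem}\label{th:plane}
For $n=2$, the group is useless if and only if there are numbers $p_1,\dots,p_k$ such that
\begin{equation}\label{eq:plane}
p_j\ge\norm{v_j},\qquad\sum_jp_j\le1,\qquad\sum_j\frac{v_jv_j\T}{p_j}\preceq G .
\end{equation}
\end{theorem}
\begin{proof}
The support function of $\mathcal M$ is $\max_i|w\T Gh_i|=\sum_j|w\T v_j|$. If \eqref{eq:plane} holds, let $a=v_j/p_j$ with probability $p_j$, and $a=0$ with the remaining probability. This vector satisfies Theorem~\ref{th:main}(ii).

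Conversely, let $a$ satisfy (ii) and take finitely many values. Consider the tuples $(\E[f_1a],\dots,\E[f_ka])$, where the $f_j$ are real functions of $a$ with $\sum_j|f_j|\le1$. They form a compact convex set, whose support function at $(y_1,\dots,y_k)$ is $\E\max_j|y_j\T a|$. The polygon $\conv\{\pm y_j\}$ is also a sum of segments, so there are vectors $t_l$ with $\max_j|y_j\T x|=\sum_l|t_l\T x|$ for all $x$. Hence
\[
\sum_jy_j\T v_j\le\sum_j\sum_l|t_l\T v_j|
=\sum_l\max_i|t_l\T Gh_i|
\le\sum_l\E|t_l\T a|=\E\max_j|y_j\T a| .
\]
Thus $(v_1,\dots,v_k)$ belongs to the set, say $v_j=\E[f_ja]$. Put $p_j=\E|f_j|$. The first two conditions of \eqref{eq:plane} are clear. The third follows by summing $(w\T v_j)^2/p_j\le\E[|f_j|(w\T a)^2]$ over $j$.
\end{proof}

\begin{corollary}\label{cor:perimeter}
For $n=2$, the group is useful if the perimeter of $\mathcal M$ exceeds $4$. The converse holds if $G=I/2$ and $\mathcal M$ is invariant under a rotation other than $\pm I$.
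\end{corollary}
\begin{proof}
Condition \eqref{eq:plane} implies $\sum_j\norm{v_j}\le1$. Under the symmetry assumption, the symmetric matrix $\sum_jv_jv_j\T/\norm{v_j}$ commutes with the rotation, so it equals $\frac12(\sum_j\norm{v_j})I$. If the perimeter is at most $4$, then $p_j=\norm{v_j}$ satisfies \eqref{eq:plane}.
\end{proof}

\subsection{Particular case of the trace}

We now ask how far above the thresholds \eqref{eq:source} all the members of a useful group can be. Let $c\in(0,1)$ be the solution of $c\artanh c=1$. Numerically, $c\approx0.83356$ and $c^{-2}\approx1.4392$.

\begin{theorem}\label{th:trace}
Let $J$ be the trace.
\begin{enumerate}
\item[(a)] In any dimension, a group is useless if $\sigma_i^2\ge2r_i\sigma_{A,i}^2$ for all $i$.
\item[(b)] For $n=2$, a group is useless if $\sigma_i^2\ge c^{-2}r_i\sigma_{A,i}^2$ for all $i$.
\item[(c)] For $n=2$ and $0<\alpha<c^{-2}$, there are a matrix $P_A\succ0$ and a useful group with $\sigma_i^2=\alpha r_i\sigma_{A,i}^2$ for all $i$.
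\end{enumerate}
\end{theorem}
\begin{proof}
Work in an orthonormal basis where $G=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. We have $|w\T Gh_i|\le\sqrt{g_{ii}}\,\norm{G^{1/2}w}$. By \eqref{eq:gii} and Theorem~\ref{th:main}, parts (a) and (b) follow if some random vector satisfies
\begin{equation}\label{eq:gamma}
\norm a\le1,\qquad\E[aa\T]\preceq G,\qquad\E|w\T a|\ge\gamma\norm{G^{1/2}w}\ \text{ for all }w,
\end{equation}
with $\gamma=1/\sqrt2$ and $\gamma=c$ respectively.

(a) Let $\xi$ be a vector of independent random signs. Szarek's inequality \cite{szarek} states that $\E|v\T\xi|\ge\norm v/\sqrt2$ for every $v$. So $a=G^{1/2}\xi$ satisfies \eqref{eq:gamma}.

(b) Let $e_\theta=(\cos\theta,\sin\theta)\T$. Suppose that a positive function $\psi$ on $[0,\pi/2]$ satisfies $\psi(\theta)\ge\norm{G^{1/2}e_\theta}$ and
\begin{equation}\label{eq:psi}
\int_0^{\pi/2}\psi\le\frac1c,\qquad
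\int_0^{\pi/2}\frac{\cos^2\theta}{\psi}\le\frac1c,\qquad
\int_0^{\pi/2}\frac{\sin^2\theta}{\psi}\le\frac1c .
\end{equation}
Extend it by $\psi(\pi-\theta)=\psi(\theta)$. The density $c\psi/2$ has mass at most $1$ on $[0,\pi]$. Let $a=G^{1/2}e_\theta/\psi(\theta)$ with $\theta$ drawn from this density, and $a=0$ with the remaining probability. Then \eqref{eq:gamma} holds with $\gamma=c$, because the off-diagonal moment vanishes by symmetry and $\int_0^\pi|v\T e_\theta|\,d\theta=2\norm v$.

To construct $\psi$, put $s_0=\sqrt{1-c^2}\approx0.5524$ and $\beta=2/(\pi c)\approx0.7637$. The constant function $\beta$ satisfies \eqref{eq:psi}, since $c^2\le8/\pi^2$. So does
\[
\psi_0(\theta)=\max\big(\cos\theta,\ (s_0/c)\sin\theta\big).
\]
Indeed, its two branches cross where $(\cos\theta,\sin\theta)=(s_0,c)$, so
\[
\int_0^{\pi/2}\psi_0=c+\frac{s_0^2}{c}=\frac1c,\qquad
\int_0^{\pi/2}\frac{\sin^2\theta}{\psi_0}=(\artanh c-c)+c=\frac1c,
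\]
and $\cos^2\theta/\psi_0\le\psi_0$. By convexity, $\psi=(1-\nu)\psi_0+\nu\beta$ satisfies \eqref{eq:psi} for all $\nu\in[0,1]$.

It remains to choose $\nu$ so that $\psi(\theta)\ge\norm{G^{1/2}e_\theta}$. If $\sqrt{\lambda_1}\le\beta$, take $\nu=1$. Otherwise take $\nu=(1-\sqrt{\lambda_1})/(1-\beta)$. With $s=\cos\theta$, we have
\[
\psi(\theta)\ge(1-\nu)\max(s,s_0)+\nu\beta,\qquad
\norm{G^{1/2}e_\theta}=F(s):=\sqrt{\lambda_2+(\lambda_1-\lambda_2)s^2}.
\]
As $F$ is convex and nondecreasing on $[0,1]$, it suffices to compare the two right-hand sides at $s=1$ and $s=s_0$. At $s=1$, both equal $\sqrt{\lambda_1}$. At $s=s_0$, the inequality $1-\sqrt{\lambda_1}\ge\lambda_2/2$ gives
\[
F(s_0)\le s_0+\frac{1-2s_0^2}{2s_0}\lambda_2\le s_0+0.4\,\lambda_2
\le s_0+\frac{\beta-s_0}{2(1-\beta)}\lambda_2\le s_0+\nu(\beta-s_0),
\]
where the two fractions are approximately $0.353$ and $0.447$.

(c) Fix $\gamma$ with $c<\gamma<\alpha^{-1/2}$, and choose $P_A$ with $(c/\gamma)^2<\lambda_1<1$. The vectors $G^{1/2}h_i$ have norm $\alpha^{-1/2}$, and their directions can be chosen freely. Take finitely many, dense enough that $\max_i|w\T Gh_i|\ge\gamma\norm{G^{1/2}w}$ for all $w$. If this group were useless, some $a$ would satisfy \eqref{eq:gamma}.

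Let $X_j=a_j/\sqrt{\lambda_j}$ and $L=1/\sqrt{\lambda_1}$. Then $|X_1|\le L$, $\E[X_2^2]\le1$, and $\E|X_2-sX_1|\ge\gamma\sqrt{1+s^2}$ for all real $s$. Integrate this inequality over $[-S,S]$ with $S=c/s_0$. On the one hand,
\[
\int_{-S}^S|X_2-sX_1|\,ds\le2\int_0^S\max(|X_2|,sL)\,ds\le LS^2+X_2^2/L .
\]
On the other hand, $\arsinh S=\artanh c=1/c$, so
\[
\int_{-S}^S\sqrt{1+s^2}\,ds=S\sqrt{1+S^2}+\arsinh S=(S^2+1)/c .
\]
Since $L\ge1$, we obtain $\gamma\le cL$. This contradicts the choice of $\lambda_1$.
\end{proof}

\subsection{Particular case of the determinant}

Let $e$ be uniformly distributed on the unit sphere of $\R^n$, and define $\kappa_n=n\,\E|e_1|$. Thus $\kappa_2=4/\pi$, $\kappa_3=3/2$, and $\kappa_n^2\sim2n/\pi$ as $n\to\infty$.

\begin{theorem}\label{th:det}
Let $J$ be the determinant, let $n\ge2$, and fix any $P_A\succ0$.
\begin{enumerate}
\item[(a)] A pair of helpers is useless if $\sigma_i^2\ge\sigma_{A,i}^2/(n-\frac14)$ for $i=1,2$.
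\item[(b)] A group of any size is useless if $\sigma_i^2\ge\sigma_{A,i}^2/\kappa_n^2$ for all $i$.
\end{enumerate}
Both constants are sharp: for every smaller positive value of the ratio $\sigma_i^2/\sigma_{A,i}^2$, there is a useful pair, respectively a useful finite group, whose members all have this ratio.
\end{theorem}
\begin{proof}
(a) Condition \eqref{eq:zonoid} is preserved when the $h_i$ are shortened. It is therefore enough to study $\norm{h_1}=\norm{h_2}=\kappa$. If $\kappa^2>n$, each helper is useful alone. Otherwise, let $2\varphi\in[0,\pi]$ be the angle between $h_1$ and $h_2$. Then
\[
\ell_+=\frac{2\kappa\cos\varphi}{n},\quad
\ell_-=\frac{2\kappa\sin\varphi}{n},\quad
g_{12}=\frac{\kappa^2\cos2\varphi}{n},\quad
\delta=1-\frac{\kappa^2}{n}.
\]
The first inequality of \eqref{eq:two} holds because $2\kappa^2\le2n\le n^2$. The other two become
\[
\kappa^2\le n-\tfrac14+\big(\kappa\cos\varphi-\tfrac12\big)^2,\qquad
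\kappa^2\le n-\tfrac14+\big(\kappa\sin\varphi-\tfrac12\big)^2 .
\]
They hold for every $\varphi$ if $\kappa^2\le n-\frac14$. Otherwise, the second fails when $\sin\varphi=1/(2\kappa)$.

(b) The vector $a=e$ satisfies $\E[aa\T]=I/n$ and $\E|w\T a|=\kappa_n\norm w/n$. So \eqref{eq:zonoid} holds when all $\norm{h_i}\le\kappa_n$. Conversely, let $\kappa>\kappa'>\kappa_n$. Take finitely many $h_i$ of norm $\kappa$ such that $\max_i|w\T h_i|\ge\kappa'\norm w$ for all $w$. If \eqref{eq:zonoid} held, averaging it over unit vectors $w$ would give $\kappa'/n\le\kappa_n\E\norm a/n\le\kappa_n/n$, which is false.
\end{proof}

Usefulness cannot be decided by inspecting subgroups of bounded size.

\begin{corollary}\label{cor:subgroups}
Let $J$ be the determinant and $n=2$. For every $k\ge1$, there is a useful group of $2k+1$ helpers in which every subgroup of $k$ helpers is useless.
\end{corollary}
\begin{proof}
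A convex polygon with at most $l$ vertices, inscribed in a circle of radius $r$, has perimeter at most $2rl\sin(\pi/l)$. The regular $l$-gon attains this value, which increases strictly with $l$. Choose $r$ so that the value is $4$ for $l=4k$. Place the points $\pm Gh_i$ at the vertices of a regular $(4k+2)$-gon on this circle. The group is useful by Corollary~\ref{cor:perimeter}.

Given $k$ of the helpers, add $k$ fictitious ones by rotating their vectors $h_i$ by a quarter turn. The resulting polygon is invariant under this rotation and has at most $4k$ vertices. By Corollary~\ref{cor:perimeter}, the enlarged subgroup is useless, and so is the original subgroup.
\end{proof}

\section{Exact distance measurements}\label{sec:exact}

We now return to $z_i=\norm{x_A-x_i}+\tilde z_i$. The estimates are given vectors, and the positions are $x_j=\hat x_j+\tilde x_j$. A \emph{filter} is an estimator $\hat x_F=\hat x_A+\phi(z)$, with $\phi$ measurable, together with a bound $P_F\succ0$. It is \emph{linear} if $\phi(z)=W(z-d)$. Because the nonlinearity creates a bias, consistency in this section means only that the mean-squared error $\E[\tilde x_F\tilde x_F\T]$, bias included, is at most $P_F$ for every law under consideration.

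\begin{lemma}\label{lem:pair}
Suppose that one of these laws has two outcomes, each of probability $p/2$, in which $\tilde x_A=\pm t/\sqrt p$ and the $m$ distances are the same. Then every consistent filter satisfies $P_F\succeq tt\T$.
\end{lemma}
\begin{proof}
For a given value of $\tilde z$, the two outcomes produce the same vector $\phi=\phi(z)$. Together they contribute $tt\T+p\phi\phi\T\succeq tt\T$ to the conditional mean-squared error.
\end{proof}

\begin{theorem}\label{th:impossible}
With exact distances, every filter that is consistent for all laws satisfying \eqref{eq:admissible} has $P_F\succeq P_A$. This holds for any number of helpers, any distances $d_i$, and any bounds $P_i\succ0$.
\end{theorem}
\begin{proof}
Let $t\T P_A^{-1}t\le1$ and $p\in(0,1)$. Consider the law with three outcomes given, simultaneously for all $i$, by
\[
(\tilde x_A,\tilde x_i)=
\begin{cases}
(t/\sqrt p,\ 0)&\text{with probability }p/2,\\
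(-t/\sqrt p,\ 2d_iu_i)&\text{with probability }p/2,\\
\big(0,\ -\frac{p}{1-p}d_iu_i\big)&\text{with probability }1-p.
\end{cases}
\]
The errors are centered. Their covariances are $tt\T\preceq P_A$ and $(2p+\frac{p^2}{1-p})d_i^2u_iu_i\T$, so the law is admissible for small $p$. In the first two outcomes, $x_A-x_i=\pm(d_iu_i+t/\sqrt p)$, and the distances coincide. Lemma~\ref{lem:pair} gives $P_F\succeq tt\T$. For $y\ne0$, the choice $t=P_Ay/\sqrt{y\T P_Ay}$ yields $y\T P_Fy\ge y\T P_Ay$.
\end{proof}

The obstruction comes from rare and very large errors. To limit them, fix $\mu\ge1$ and keep only the admissible laws such that
\begin{equation}\label{eq:fourth}
\E\big[(\tilde x_j\T P_j^{-1}\tilde x_j)^2\big]\le\mu,\qquad j\in\{A,1,\dots,m\}.
\end{equation}
Admissible Gaussian laws satisfy \eqref{eq:fourth} with $\mu=n(n+2)$. Define
\[
\eta_i=\frac{\sqrt\mu}{2d_i}\Big(\norm{P_A}^{1/2}+\norm{P_i}^{1/2}\Big)^2 .
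\]

\begin{theorem}\label{th:exact}
Consider exact distances and the laws satisfying \eqref{eq:admissible} and \eqref{eq:fourth}.
\begin{enumerate}
\item[(a)] If the conditions of Theorem~\ref{th:main} fail when each $\sigma_i$ is replaced by $\sigma_i+\eta_i$, then some linear filter is pertinent.
\item[(b)] If all $\eta_i<\sigma_i$ and these conditions hold when each $\sigma_i$ is replaced by $\sigma_i-\eta_i$, then no linear filter is pertinent.
\item[(c)] If $m=1$ and $g_{11}\le1$, then no filter, linear or not, is pertinent, whatever the distance $d_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v_i=\tilde x_A-\tilde x_i$, and let $\rho_i=\norm{d_iu_i+v_i}-d_i-u_i\T v_i$ be the linearization residual. The inequalities $u_i\T x\le\norm x\le(\norm x^2+d_i^2)/(2d_i)$, applied to $x=d_iu_i+v_i$, give $0\le\rho_i\le\norm{v_i}^2/(2d_i)$. By \eqref{eq:fourth} and the triangle inequality in $L^4$, $\E[\rho_i^2]\le\eta_i^2$. The error of a linear filter is now \eqref{eq:error} minus $\sum_iw_i\rho_i$. In direction $y$, the added term has $L^2$ norm at most $\sum_i\eta_i|w_i\T y|$. The noise $\tilde z$ remains independent of all the other terms.

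(a) By the triangle inequality, $\E[(y\T\tilde x_F)^2]$ is at most the right-hand side of \eqref{eq:cons} with $\sigma_i+\eta_i$ in place of $\sigma_i$. A pertinent filter for the linearized model with these values is therefore consistent, and pertinent, for exact distances.

(b) The law \eqref{eq:worst} satisfies \eqref{eq:fourth}. Under this law, the reverse triangle inequality shows that $\E[(y\T\tilde x_F)^2]$ is at least the right-hand side of \eqref{eq:cons} with $\sigma_i-\eta_i$ in place of $\sigma_i$. A linear filter that is consistent for exact distances is therefore consistent for the linearized model with these values. Hence it is not pertinent.

(c) Write $h=h_1$, $u=u_1$ and $g=g_{11}$. Let $a=Gh/\sqrt g$, or $a=0$ if $g=0$. Then $aa\T\preceq G$, so $\norm a\le1$. Lemma~\ref{lem:sphere} gives a random unit vector $b$ with mean $a$ and $\E[bb\T]=G$. The variable $h\T b$ has mean $\sqrt g$ and second moment $g$, so it equals $\sqrt g$ almost surely.

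For each such value of $b$, let $t=P_A^{1/2}b$ and $t_1=\sqrt g\,P_1u/\sigma_1$. We have $t\T P_A^{-1}t=1$ and $t_1\T P_1^{-1}t_1=g\le1$. With a random sign $\xi$, the law $(\tilde x_A,\tilde x_1)=\xi(t,t_1)$ thus satisfies \eqref{eq:admissible} and \eqref{eq:fourth}. Moreover, $u\T t=u\T t_1=\sigma_1\sqrt g$, so
\[
\norm{x_A-x_1}^2=d_1^2+\norm{t-t_1}^2
\]
for both values of $\xi$. Lemma~\ref{lem:pair} with $p=1$ gives $C\succeq bb\T$, that is, $b\T Yb\le1$. Averaging over $b$ gives $\tr(GY)\le1$, and Lemma~\ref{lem:cost} concludes.
\end{proof}

\section{Discussion and example}\label{sec:discussion}

The collective effect can be checked by hand. Let $n=2$, $P_A=I$ and $R=s^2I$, and place three helpers $120^\circ$ apart with $\sigma_i=\sigma$. Then $UU\T=\frac32I$ and $\norm{U\T y}_1\le2\norm y$. By Lemma~\ref{lem:consistent}, the gain $W=\frac{2\tau}3U$, $\tau\in[0,1]$, is consistent with
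\[
P_F=\Big[\big(1-\tau+\tfrac43\tau\sigma\big)^2+\tfrac23\tau^2s^2\Big]I .
\]
For small $\tau>0$, this improves on $P_A$ as soon as $\sigma^2<9/16$. The polygon $\mathcal M$ is a regular hexagon of perimeter $3/\sigma$ for both the trace and the determinant, so this threshold is exact by Corollary~\ref{cor:perimeter}. SCI requires $\sigma^2<1/2$. At $\sigma^2=1/2$ and $s=0$, SCI reduces neither cost, while $\tau=1$ gives $P_F=\frac89I$.

The table lists the sharp thresholds on $\sigma_i^2/\sigma_{A,i}^2$ for the determinant. The first column is that of \cite{source}, and the others come from Theorem~\ref{th:det}.
\begin{center}
\begin{tabular}{c|ccc}
 & one helper & two helpers & any number\\ \hline
$n=2$ & $1/2$ & $4/7$ & $\pi^2/16$\\
$n=3$ & $1/3$ & $4/11$ & $4/9$\\
$n\ge2$ & $1/n$ & $1/(n-\frac14)$ & $1/\kappa_n^2$
\end{tabular}
\end{center}
The ratio of the last column to the first tends to $\pi/2$, a constant familiar from semidefinite relaxation \cite{nesterov}.

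Two practical observations of \cite{source} extend to groups in the linearized model. The noise covariance $R$ does not appear in Theorem~\ref{th:main}, so it affects the size of an improvement but not its existence. Also, each helper needs to send only its estimate and the scalar $\sigma_i^2$. However, discarding every helper that fails \eqref{eq:source} can discard a useful group, and Corollary~\ref{cor:subgroups} shows that testing pairs or triples does not repair this.

Finally, Theorem~\ref{th:impossible} shows that large distances alone do not justify the linearization in a worst-case analysis. Some control of the tails is needed as well. Under \eqref{eq:fourth} and with one helper, the inequalities \eqref{eq:source} are necessary for every filter at every distance, and sufficient at large distances.

\section{Concluding remarks}\label{sec:conclusion}

For linearized distances and linear filters, we have found the optimal filter and characterized the useful groups of helpers. Three questions remain. The program of Theorem~\ref{th:filter}, and the test of Theorem~\ref{th:main} for $n\ge3$, have size exponential in $m$, so compact formulations would help for large groups. For the trace and $n\ge3$, the best constant in Theorem~\ref{th:trace}(a) is not determined; taking $P_A=I$ in Theorem~\ref{th:det} shows that it lies between $n/\kappa_n^2$ and $2$. Lastly, for several helpers we have not characterized the pertinence of nonlinear filters, either in the linearized model or under \eqref{eq:fourth}.

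\begin{thebibliography}{99}

\bibitem{ajgl} J.~Ajgl and O.~Straka. Fusion of multiple estimates by covariance intersection: Why and how it is suboptimal. \emph{Int. J. Appl. Math. Comput. Sci.}, 28(3):521--530, 2018.

\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem{bolker} E.~D. Bolker. A class of convex bodies. \emph{Trans. Amer. Math. Soc.}, 145:323--345, 1969.

\bibitem{source} C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha. Fusion of distance measurements between agents with unknown correlations. arXiv:2306.05875, 2023.

\bibitem{sciopt} C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha. Optimality of split covariance intersection fusion. arXiv:2307.14741, 2023.

\bibitem{esci} C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha. Revisiting split covariance intersection: Correlated components and optimality. arXiv:2501.07915, 2025.

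\bibitem{clue} R.~Forsling, A.~Hansson, F.~Gustafsson, Z.~Sjanic, J.~L\"ofberg, and G.~Hendeby. Conservative linear unbiased estimation under partially known covariances. \emph{IEEE Trans. Signal Process.}, 70:3123--3135, 2022.

\bibitem{ci} S.~J. Julier and J.~K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. In \emph{Proc. American Control Conference}, 1997.

\bibitem{sci} S.~J. Julier and J.~K. Uhlmann. General decentralized data fusion with covariance intersection. In \emph{Handbook of Multisensor Data Fusion}. CRC Press, 2001.

\bibitem{nesterov} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9:141--160, 1998.

\bibitem{reinhardt} M.~Reinhardt, B.~Noack, P.~O. Arambel, and U.~D. Hanebeck. Minimum covariance bounds for the fusion under unknown correlations. \emph{IEEE Signal Process. Lett.}, 22(9):1210--1214, 2015.

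\bibitem{sturm} J.~F. Sturm and S.~Zhang. On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.}, 28(2):246--267, 2003.

\bibitem{szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58:197--208, 1976.

\bibitem{trumpf} J.~Trumpf, B.~Zamani, and C.~Manzie. Conservative fusion of unbiased partial state estimates: CI is optimal. arXiv:2507.16216, 2025.

\bibitem{yuan} Y.~Yuan. On a subproblem of trust region algorithms for constrained optimization. \emph{Math. Program.}, 47:53--63, 1990.

\bibitem{zhu} J.~Zhu and S.~S. Kia. Cooperative localization under limited connectivity. arXiv:1904.13074, 2019.

\end{thebibliography}

\end{document}
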